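\documentclass[12pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath, amsthm, amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{\textbf{How many observations determine the Tukey depth?}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{12.5cm}
\small
\textbf{Abstract}. Let a point have Tukey depth $k/n$ with respect to $n$ observations in $\R^p$. Adaptive algorithms exploit the fact that much of the input is redundant when $k$ is small. We determine how much of it can be indispensable. For all $p\ge4$ and $k\ge1$, the minimizing halfspaces together contain at most $12\binom{k+p-2}{k}$ observations, and some subsample of at most this size certifies the depth. Conversely, there are data in general position for which every certificate has at least $\frac14\binom{k+p-2}{k}$ observations. In fixed dimension the order is thus $k^{p-2}$. It becomes $k\varepsilon^{3-p}$ if a relative loss $\varepsilon$, not too small, is allowed. For $p=3$ we obtain the upper bound $O(k\log k)$. Up to absolute constants, the results answer a 1981 question of Marcus on positively $k$-spanning sets in all dimensions $p\ge4$, and give the optimal Helly theorem with tolerance in all dimensions $d\ge3$.
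\vspace{1mm}

\textbf{\textit{Key words:}} Tukey depth; Redundant observations; Helly theorem with tolerance; Positive spanning sets; Exterior algebra
\vspace{1mm}

\textbf{Mathematics Subject Classification Codes:} 62G35; 52A35; 52C35
\end{minipage}
\end{center}

\section{Introduction}

The depth of \cite{Tuk1975} measures how central a point $z$ is among observations $X_1,\dots,X_n\in\R^p$. Put $x_i=X_i-z$. Then
\begin{equation}\label{depth}
D_n(z)=\frac1n\min_{u\ne0}|V(u)|,\qquad V(u)=\{i:\ u^\top x_i\le0\}.
\end{equation}
We call $k=nD_n(z)$ the \emph{integer depth}, and we call $u$ \emph{minimizing} if $|V(u)|=k$. Repeated observations are allowed throughout.
\medskip

The exact algorithms of \cite{RS1998}, \cite{Liu2014} and \cite{DM2016} take time $O(n^{p-1}\log n)$. Less work is needed when $k$ is small; see \cite{Mat1995}, \cite{Cha2005} and \cite{Bre2008}. In the same spirit, \cite{Liu2014} proposed an adaptive algorithm that discards redundant directions. Its last step collects the observations cut off by all the best hyperplanes found, and then searches among these observations only. The size of the collected set was not analyzed.
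\medskip

Two questions arise. How many observations can the minimizing halfspaces contain altogether? And how many observations are needed to prove that a reported depth is correct? One direction proves that the integer depth is at most $k$. For the opposite inequality, call a subsample a \emph{certificate} if $z$ has integer depth at least $k$ in it. Let $N(p,k)$ be the least number such that all data of integer depth at least $k$ in $\R^p$ have a certificate of size at most $N(p,k)$.
\medskip

Carath\'eodory's theorem says that $N(p,1)=p+1$. \cite{MO2011} proved versions of the theorems of Carath\'eodory and Helly ``with tolerance''. Combined with a bound of \cite{Tuz1985} on critical hypergraphs, they give
\[
N(p,k)\le\binom{k+p}{p}+\binom{k+p-1}{p},
\]
which has order $k^p$ for fixed $p$. Certificates of this kind have recently been used to justify the predictions of linear classifiers \citep{Blu2025}.
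\medskip

The version with open halfspaces is older. A vector configuration is \emph{positively $k$-spanning} if every open halfspace bounded by a hyperplane through the origin contains at least $k$ of its vectors. \cite{Mar1981,Mar1984} asked for the largest size $M(p,k)$ of an inclusion-minimal such configuration in $\R^p$. The natural guess $2kp$ already fails for $k=2$ in high dimensions; see \cite{WZ2011} for the history. To our knowledge, no lower bound superlinear in $k$ was known for $N(p,k)$ or $M(p,k)$ in any fixed dimension.
\medskip

In this paper we answer these questions up to an absolute constant. For all $p\ge4$ and $k\ge1$,
\begin{equation}\label{main}
\frac14\binom{k+p-2}{k}\ \le\ N(p,k),\ M(p,k)\ \le\ 12\binom{k+p-2}{k}.
\end{equation}
The same bounds hold for the largest number of observations in the union of the minimizing halfspaces. The upper bound gains a factor of order $(1+k/p)^2$ over the earlier one. It follows from a theorem on arbitrary convex sets, which also determines the order of the Helly number with tolerance. We further find the order of the smallest subsample that retains a fraction $1-\varepsilon$ of the depth. For $p=3$ our result is incomplete: the order lies between $k$ and $k\log k$.
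\medskip

Several tools are classical. The exterior algebra argument goes back to \cite{Lov1977}, \cite{Fra1982}, \cite{Kal1984} and \cite{AK1985}. Counting the elements that belong to only one set of a family is an idea used by \cite{Tuz1985}. The new step in the upper bound is geometric: a slice followed by a central projection lets us apply Helly's theorem two dimensions lower than usual.
\medskip

Section \ref{sec:convex} restates the problem for convex sets and proves the key inequality. Section \ref{sec:upper} derives the upper bounds, and Section \ref{sec:lower} constructs matching examples. Section \ref{sec:approx} treats approximate certificates. Section \ref{sec:cons} gives two consequences, and Section \ref{sec:end} discusses what remains open.

\section{Depth for a family of convex sets}\label{sec:convex}

Let $\F$ be a finite family of convex subsets of $\R^d$. Members may be repeated and need not be closed. For $y\in\R^d$ write
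\[
V(y)=\{C\in\F:\ y\notin C\},
\]
and say that $y$ \emph{misses} these members. Given points $y_1,\dots,y_t$, a member is \emph{private} to $y_i$ if $y_i$ misses it and none of the other $t-1$ points does.
\medskip

The sets in \eqref{depth} are a special case. Restrict $u$ to an affine hyperplane of $\R^p$ that avoids the origin, so that $d=p-1$, and take the members $\{u:\ u^\top x_i>0\}$.
\medskip

Our first proposition is an algebraic form of the upper bound theorem for families of convex sets \citep{Kal1984,AK1985}. We include a short proof. If a vector $b_C$ is attached to each member $C$, then $b_A$ denotes the exterior product of the $b_C$, $C\in A$, in some fixed order.
\medskip

\textbf{Proposition 1}. \textit{Let $m\ge0$ and $j\ge1$. Let $\mathcal G$ be a finite family of at least $j+m$ convex sets in $\R^m$ such that every point misses at least $j$ members. Let $b_C$, $C\in\mathcal G$, be vectors in a space $Q$ of dimension $j+m$, any $j+m$ of which form a basis. Then the products $b_A$, over all $A\subset\mathcal G$ with $|A|=m+1$ and $\bigcap A=\emptyset$, span $\Lambda^{m+1}Q$.}
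\medskip

\textbf{Proof}. Pick a point in each nonempty intersection of members, and replace each member by the convex hull of the chosen points that it contains. This preserves the hypothesis and the pattern of intersections. So we may assume that the members are compact.
\medskip

Suppose that a nonzero linear functional $\omega$ on $\Lambda^{m+1}Q$ vanishes on all the stated products. Since the $b_C$ span $Q$, there are sets $A$ of size $m+1$ with $\omega(b_A)\ne0$. Each of them has a nonempty intersection. Choose such an $A$ for which the lexicographic minimum $w$ of $\bigcap A$ is lexicographically largest.
\medskip

The points lexicographically smaller than $w$ form a convex set disjoint from $\bigcap A$. By Helly's theorem, this set is disjoint from $\bigcap B$ for some $B\subset A$ of size $m$. (For $m=0$ take $B=\emptyset$.) Thus $w$ is also the lexicographic minimum of $\bigcap B$.
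\medskip

The functional $v\mapsto\omega(b_B\wedge v)$ on $Q$ is nonzero, and it vanishes at $b_C$ for the $m$ members $C\in B$. It also vanishes at $b_C$ whenever $w\notin C$, because then $\bigcap(B\cup\{C\})$ is empty or has a lexicographic minimum larger than $w$. There are at least $j$ such members, and none is in $B$. So a nonzero functional vanishes on a basis of $Q$, a contradiction. \hfill$\Box$
\medskip

The next proposition is the key inequality. Its main case is $K=k$, in which every $y_i$ misses exactly $k$ members, at least $j$ of them private.
\medskip

\textbf{Proposition 2}. \textit{Let $d\ge2$ and $j\ge1$, and suppose that $|V(y)|\ge k$ for all $y\in\R^d$. Let $y_1,\dots,y_t$ be points such that, for each $i$, we have $|V(y_i)|\le K$ and at least $j+|V(y_i)|-k$ members are private to $y_i$. Then}
\begin{equation}\label{key}
t\ \le\ 2\,\frac{\binom{K+j+d-2}{d-1}}{\binom{j+d-2}{d-1}}
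\ =\ 2\prod_{s=0}^{d-2}\Big(1+\frac K{j+s}\Big).
\end{equation}

\textbf{Proof}. Add $j+d-2$ copies of $\R^d$ to $\F$; no set $V(y)$ changes. The points $y_i$ are distinct, since each has a private member. Choose a linear function, called the height, that takes distinct values on them, and number the points by increasing height.
\medskip

Let $\F_i$ consist of the members that contain $y_i$. A set $A\subset\F_i$ of size $d-1$ is called \emph{lower} for $i$ if $\bigcap A$ contains no $y_l$ with $l<i$. It is called \emph{upper} for $i$ if $\bigcap A$ contains no $y_l$ with $l>i$.
\medskip

Put $D=K+j+d-2$. Choose vectors $a_C\in\R^D$, $C\in\F$, and $K$ auxiliary vectors, so that any at most $D$ of all these vectors are linearly independent. Let $E_i$ be spanned by the $a_C$ with $C\in V(y_i)$ and by $K-|V(y_i)|$ auxiliary vectors. The quotient $Q_i=\R^D/E_i$ has dimension $j+d-2$. The images of any $j+d-2$ vectors $a_C$ with $C\in\F_i$ form a basis of it. Let
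\[
\varphi_i:\ \Lambda^{d-1}\R^D\to\Lambda^{d-1}Q_i
\]
be the induced map. Let $W_i^-$ be the span of the products $a_A$ with $A$ lower for $i$, and define $W_i^+$ likewise from the upper sets. We claim that
\begin{equation}\label{span}
\varphi_i(W_i^-)+\varphi_i(W_i^+)=\Lambda^{d-1}Q_i .
\end{equation}
For $i=1$ every $A$ is lower, and for $i=t$ every $A$ is upper. The claim is clear in these cases, so let $1<i<t$.
\medskip

\emph{Slicing.} Let $\Pi$ be the hyperplane of points with the same height as $y_i$, and put
\[
Z=\Pi\cap\operatorname{conv}\{y_l:\ l\ne i\}.
\]
This set is nonempty, compact and convex. Every member private to $y_i$ contains $Z$. In particular $y_i\notin Z$. Moreover, a point of $Z$ misses at most $k-j$ members of $V(y_i)$, and hence it misses at least $j$ members of $\F_i$.
\medskip

If $\bigcap A$ contains points $y_l$ and $y_{l'}$ with $l<i<l'$, then it contains the segment between them, which meets $Z$. Therefore every $A\subset\F_i$ of size $d-1$ with $Z\cap\bigcap A=\emptyset$ is lower or upper for $i$.
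\medskip

\emph{Projecting.} Choose an affine function $g$ on $\Pi$ with $g(y_i)=0$ and $g>0$ on $Z$. The central projection
\[
\rho(v)=y_i+\frac{v-y_i}{g(v)}
\]
maps convex subsets of $Z$ to convex subsets of the flat $\{g=1\}\subset\Pi$, which has dimension $d-2$. For $C\in\F_i$ put $C'=\rho(C\cap Z)$.
\medskip

Every point $w$ of this flat misses at least $j$ of the sets $C'$. This is clear if $w\notin\rho(Z)$. Otherwise, let $v$ be the first point of $Z$ on the ray from $y_i$ through $w$. At least $j$ members $C\in\F_i$ do not contain $v$. Each of them is convex and contains $y_i$, so it contains no later point of the ray either. Hence $w\notin C'$.
\medskip

Apply Proposition 1 to the sets $C'$, with $m=d-2$ and $Q=Q_i$. It shows that $\Lambda^{d-1}Q_i$ is spanned by those $\varphi_i(a_A)$ for which $\bigcap_{C\in A}C'=\emptyset$. Each such $A$ satisfies $Z\cap\bigcap A=\emptyset$, so it is lower or upper. This proves \eqref{span}.
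\medskip

\emph{Counting dimensions.} If $A$ is lower for $i$ and $l<i$, then $A$ contains a member of $V(y_l)$, and so $\varphi_l(a_A)=0$. Thus $W_i^-$ lies in $L_i=\bigcap_{l<i}\ker\varphi_l$, where $L_1=\Lambda^{d-1}\R^D$. It follows that
\[
\sum_{i=1}^t\dim\varphi_i(W_i^-)\le\sum_{i=1}^t\big(\dim L_i-\dim L_{i+1}\big)\le\binom D{d-1}.
\]
Reversing the order gives the same bound for the spaces $W_i^+$. By \eqref{span}, we conclude that $t\binom{j+d-2}{d-1}\le2\binom D{d-1}$. \hfill$\Box$
\medskip

\textbf{Remark 1}. Let $u_1,\dots,u_t$ be nonzero vectors in $\R^p$. Choose a linear function that vanishes on none of them. After positive rescaling, they lie in the two affine hyperplanes on which this function equals $1$ or $-1$. Splitting the vectors into these two groups can only increase their numbers of private members. So for the sets $V(u)$ of \eqref{depth}, Proposition 2 holds with $d=p-1$ and with the factor $2$ replaced by $4$.

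\section{An upper bound on the relevant observations}\label{sec:upper}

Write $H_k=1+\frac12+\dots+\frac1k$, and define
\[
B(2,k)=2k(1+H_k),\qquad B(d,k)=6\binom{k+d-1}{k}\quad\text{for }d\ge3 .
\]

\textbf{Theorem 1}. \textit{Let $k\ge1$.}
\begin{enumerate}
\item[(a)] \textit{Let $\F$ be a finite family of convex sets in $\R^d$, $d\ge2$, such that every point misses at least $k$ members. Then the union of all sets $V(y)$ of size $k$ has at most $B(d,k)$ members.}
\item[(b)] \textit{Let $z$ have integer depth $k$ in a data set in $\R^p$, $p\ge3$. Then the minimizing halfspaces together contain at most $2B(p-1,k)$ observations. The same holds if open halfspaces are used in \eqref{depth}.}
\end{enumerate}

\textbf{Proof}. (a) Choose one point $y$ for each distinct set $V(y)$ of size $k$. Remove these points one at a time. At each step remove a point that has the fewest private members, relative to the points still present. Let $J_m$ be its number of private members when $m$ points are present. The union of the sets $V(y)$ loses exactly $J_m$ members at this step, so its original size is $\sum_mJ_m$.
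\medskip

If $J_m\ge j\ge1$, then Proposition 2 with $K=k$ gives $m\le2r_j$, where
\[
r_j=\prod_{s=0}^{d-2}\Big(1+\frac k{j+s}\Big).
\]
Since $J_m\le k$, we obtain
\[
\sum_mJ_m=\sum_{j=1}^k\#\{m:\ J_m\ge j\}\le2\sum_{j=1}^kr_j .
\]
For $d=2$ the right side equals $2k(1+H_k)$.
\medskip

Let $d\ge3$. We have $r_1=\binom{k+d-1}k$. Every factor of $r_j$ decreases with $j$, so
\[
\frac{r_j}{r_1}\le\frac2{(k+1)(k+2)}\Big(1+\frac kj\Big)\Big(1+\frac k{j+1}\Big).
\]
Using $H_k\le k/4+3/2$, we find
\[
\sum_{j=1}^k\Big(1+\frac kj\Big)\Big(1+\frac k{j+1}\Big)
=2kH_k+\frac{k+k^3}{k+1}\le2kH_k+k^2\le\frac32(k+1)(k+2).
\]
Hence $\sum_jr_j\le3r_1$, which proves (a).
\medskip

(b) Choose one minimizing direction for each distinct set $V(u)$ of size $k$. Place these directions in two affine hyperplanes as in Remark 1, and apply (a) in each. For open halfspaces use the members $\{u:\ u^\top x_i\ge0\}$. \hfill$\Box$
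\medskip

Part (b) applies to the last step of the adaptive algorithm of \cite{Liu2014}, which assumes general position. Once the stored hyperplanes are optimal, at most $2B(p-1,k)$ observations are strictly cut off by them, however large $n$ is. The observations lying on those hyperplanes are not included in this count.

\section{A matching construction}\label{sec:lower}

We start from a grid of axis-parallel halfspaces. It has many corners that miss exactly $k-1$ of them, as many as the bound of \cite{Cla1993} on local minima permits. Exponential spacing puts these corners in convex position. Each corner can then be cut off by halfspaces of its own.
\medskip

\textbf{Proposition 3}. \textit{Let $k\ge1$ and $1\le q\le d-1$, and put $T=q\binom{k-1+d-q}{k-1}$.}
\begin{enumerate}
\item[(a)] \textit{There is a finite family of closed halfspaces in $\R^d$, with $T$ special members, that has the following properties. Every point misses at least $k$ members. Each special member is missed by a point that misses exactly $k$ members.}
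\item[(b)] \textit{There is a finite set of vectors in general linear position in $\R^{d+1}$, with $T$ special vectors, that has the following properties. Every open halfspace bounded by a hyperplane through $0$ contains at least $k$ vectors. Each special vector lies in a closed such halfspace that contains exactly $k$ vectors.}
\end{enumerate}

\textbf{Proof}. (a) Put $e=d-q+1\ge2$, and write the points of $\R^d$ as $(\xi,\eta)\in\R^e\times\R^{q-1}$. If $q\ge2$, let $w_1,\dots,w_q\in\R^{q-1}$ be the unit vectors pointing to the vertices of a regular simplex centered at $0$. Then $\sum_rw_r=0$ and $w_r^\top w_{r'}=-1/(q-1)$ for $r\ne r'$. If $q=1$, put $w_1=0$. Let
\[
\mathcal A=\{a\in\mathbb Z_{\ge0}^e:\ a_1+\dots+a_e=k-1\}.
\]
The family consists of the grid members $\{\xi_i\le2^l\}$, for $1\le i\le e$ and $0\le l\le k-1$, and of the special members
\[
S_{a,r}=\Big\{(\xi,\eta):\ \sum_{i=1}^e2^{-a_i}\xi_i-\frac14w_r^\top\eta\ \ge\ e+\frac1{4q}\Big\},\qquad a\in\mathcal A,\ \ 1\le r\le q.
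\]
There are $q|\mathcal A|=T$ special members.
\medskip

Take any point $(\xi,\eta)$. Let $b_i$ be the number of grid members in coordinate $i$ that it misses. Suppose that $\sum_ib_i=k-1-s$ with $s\ge0$, since otherwise it already misses $k$ members. Then $\xi_i\le2^{b_i}$ for all $i$. As $e\ge2$, at least $s+1$ vectors $a\in\mathcal A$ satisfy $a\ge b$ coordinatewise. For each of them $\sum_i2^{-a_i}\xi_i\le e$. Some $r$ has $w_r^\top\eta\ge0$, and then the point misses $S_{a,r}$. So it misses at least $(k-1-s)+(s+1)=k$ members.
\medskip

Now consider the point
\[
y_{a,r}=\big((2^{a_1},\dots,2^{a_e}),\,w_r\big).
\]
It misses $S_{a,r}$ and exactly $k-1$ grid members. It lies in $S_{a,r'}$ for $r'\ne r$, because $1/(q-1)>1/q$. Let $a'\ne a$. The integers $m_i=a_i-a_i'$ sum to zero, and one of them is negative. For integers $m$ we have $2^m\ge1+m$, and $2^m\ge\frac32+m$ if $m<0$. Hence $\sum_i2^{m_i}\ge e+\frac12$, and so $y_{a,r}\in S_{a',r'}$ for all $r'$. Thus $y_{a,r}$ misses exactly $k$ members.
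\medskip

(b) Choose a simplex $\Delta\subset\R^d$ that has all the points $y_{a,r}$ in its interior. Add to the family $k$ copies of each of the $d+1$ halfspaces defining $\Delta$. Write each member as $C=\{y:\ v_C^\top(y,1)\ge0\}$ with $v_C\in\R^{d+1}$.
\medskip

For every $u\ne0$, at least $k$ of the numbers $v_C^\top u$ are negative. If $u$ lies in the cone over $\Delta\times\{1\}$, this follows from (a). Otherwise it follows from the added copies. The $k$-th smallest of these numbers is continuous in $u$, and the unit sphere is compact. So the property survives all sufficiently small perturbations of the vectors.
\medskip

First increase the last coordinate of each $v_C$ slightly. Then each $y_{a,r}$ misses the same members as before and lies on no boundary. Next perturb the vectors, by a much smaller amount, into general position. For $u=(y_{a,r},1)$, the closed halfspace $\{v:\ u^\top v\le0\}$ now contains exactly $k$ vectors, including the one that belongs to $S_{a,r}$. \hfill$\Box$
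\medskip

Let $h(d,k)$ be the least number with the following property. If every point of $\R^d$ misses at least $k$ members of a finite family of convex sets, then the same is true of some subfamily with at most $h(d,k)$ members. This is the Helly number with tolerance $k-1$. The results of \cite{MO2011} and \cite{Tuz1985} give $h(d,k)=O(k^d)$ for fixed $d$. We can now prove the main theorem.
\medskip

\textbf{Theorem 2}. \textit{For all $k\ge1$ and $p\ge4$, the bounds \eqref{main} hold, and the lower bound holds already for data in general position. For all $k\ge1$ and $d\ge3$,
\[
\frac14\binom{k+d-1}k\ \le\ h(d,k)\ \le\ 6\binom{k+d-1}k .
\]
Moreover, $h(2,k)\le2k(1+H_k)$, and both $N(3,k)$ and $M(3,k)$ are at most $4k(1+H_k)$.}
\medskip

\textbf{Proof}. Take an inclusion-minimal certificate. Deleting any of its observations leaves some halfspace with fewer than $k$ observations. So the certificate has integer depth exactly $k$, and each of its observations lies in one of its minimizing halfspaces. Theorem 1(b) bounds its size by $2B(p-1,k)$. The same reasoning applies to minimal positively $k$-spanning configurations. With Theorem 1(a), it applies to minimal families of convex sets as well. This proves all the upper bounds.
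\medskip

For the lower bounds, let $d=p-1\ge3$. In Proposition 3, every subfamily that retains the lower bound $k$ must contain all the special members. Hence $h(d,k)$, $N(p,k)$ and $M(p,k)$ are all at least $q\tau_q$ for $1\le q\le d-1$, where
\[
\tau_q=\binom{k-1+d-q}{k-1},\qquad\sum_{q=1}^d\tau_q=\binom{k+d-1}k .
\]
If $k=1$, take $q=d-1$, which gives $q\tau_q=d-1\ge d/4$.
\medskip

Let $k\ge2$, and put $\tau_s=0$ for $s>d$. Take the largest $q$ with $\tau_q\ge\tau_1/2$. Since $\tau_1\ge d\ge3$ and $\tau_d=1$, we have $q\le d-1$. The ratio $\tau_{s+1}/\tau_s=(d-s)/(k-1+d-s)$ decreases for $1\le s\le d$. Therefore $\tau_{s+q}\le\tau_s\,\tau_{1+q}/\tau_1\le\tau_s/2$ for all $s\ge1$. Summing over blocks of $q$ consecutive terms gives
\[
\binom{k+d-1}k\le2q\tau_1\le4q\tau_q ,
\]
as required. \hfill$\Box$
\medskip

For example, $q=1$ and $d=3$ give $M(4,k)\ge k(k+1)/2$. So the guess $M(p,k)=2kp$ fails already in $\R^4$, for every $k\ge16$.

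\section{Approximate certificates}\label{sec:approx}

A small relative error in the depth is often harmless. In that case a number of observations linear in $k$ is enough, and Proposition 2 gives the exact dependence on the error.
\medskip

\textbf{Theorem 3}. \textit{For each $p\ge4$ there are constants $c,C>0$ with the following properties. Let $k\ge1$, $0<\varepsilon\le1/4$ and $\varepsilon k\ge C\log^2(2k)$.}
\begin{enumerate}
\item[(a)] \textit{Every data set of integer depth $k$ in $\R^p$ has a subsample of size at most $Ck\varepsilon^{3-p}$ and of integer depth at least $(1-\varepsilon)k$.}
\item[(b)] \textit{For some data set of integer depth $k$ in $\R^p$, every subsample of integer depth at least $(1-\varepsilon)k$ has size at least $ck\varepsilon^{3-p}$.}
\end{enumerate}

The proof of (a) repeats the following thinning step.
\medskip

\textbf{Proposition 4}. \textit{Let $p\ge4$, and let $n$ observations have integer depth $k'\le k$. Let $j$ be a positive integer with
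\[
2^{j/2}\ge8(n+1)^p\qquad\text{and}\qquad n\ge32\,j\,(3k/j)^{p-2}.
\]
Then at least $n/16$ observations can be deleted so that the integer depth remains at least $k'-j$.}
\medskip

\textbf{Proof}. We may assume that $j\le k'$. Write $\delta(u)=|V(u)|-k'\ge0$. Choose a finite set $\mathcal U$ of directions, possibly empty, that maximizes
\[
\Big|\bigcup_{u\in\mathcal U}V(u)\Big|-\sum_{u\in\mathcal U}\big(j+2\delta(u)\big),
\]
and let $U$ be this union. Adding a direction cannot increase the objective, so
\begin{equation}\label{outside}
|V(u)\setminus U|\le j+2\delta(u)\qquad\text{for all }u\ne0 .
\end{equation}
Removing a direction cannot increase it either. So each $u\in\mathcal U$ has $\pi(u)\ge j+2\delta(u)$ private observations. As $\pi(u)\le k'+\delta(u)$, this implies $|V(u)|\le2k'$.
\medskip

To bound $|U|$, remove the directions of $\mathcal U$ one at a time, always choosing one that minimizes the current value of $\pi(u)-\delta(u)$. Let $J_m$ be this minimum when $m$ directions are present. The numbers $\pi(u)$ never decrease during the process. Hence $j\le J_m\le k'$, and the removed direction has $\pi(u)\le2J_m$. Proposition 2 with $K=2k'$, together with Remark 1, gives $m\le4(3k/J_m)^{p-2}$. Consequently
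\[
|U|\le2\sum_{s\ge1}\#\{m:\ J_m\ge s\}\le8\sum_{s\ge1}\Big(\frac{3k}{\max(s,j)}\Big)^{p-2}\le16\,j\Big(\frac{3k}j\Big)^{p-2}\le\frac n2 .
\]

Form a set $R$ by selecting each observation outside $U$ independently with probability $1/4$. For a fixed set $W$ disjoint from $U$, Markov's inequality for $2^{|W\cap R|}$ gives
\[
\Pr\Big(|W\cap R|>\frac{|W|+j}2\Big)\le(5/4)^{|W|}\,2^{-(|W|+j)/2}\le2^{-j/2}.
\]
By Sauer's lemma there are at most $(n+1)^p$ distinct sets $W=V(u)\setminus U$. So, by \eqref{outside}, with probability at least $7/8$ we have $|V(u)\cap R|\le j+\delta(u)$ for all $u$.
\medskip

The variable $|R|/(n-|U|)$ lies in $[0,1]$ and has mean $1/4$. It is therefore at least $1/8$ with probability at least $1/7$. Hence some $R$ has both properties. It has at least $n/16$ elements, and deleting it leaves at least $k'-j$ observations in each $V(u)$. \hfill$\Box$
\medskip

\textbf{Proof of Theorem 3}. The implied constants below depend only on $p$.
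\medskip

(a) Start from a minimal certificate. By Theorem 2 its size is $n_0\le12(k+1)^{p-2}$. Put $j_0=\lceil2\log_2(8(n_0+1)^p)\rceil=O(\log(2k))$. As long as the current size $n$ exceeds $Ck\varepsilon^{3-p}$, apply Proposition 4 with
\[
j=j_0+\Big\lceil\big(32(3k)^{p-2}/n\big)^{1/(p-3)}\Big\rceil .
\]
Each step multiplies $n$ by at most $15/16$, so there are $O(\log(2k))$ steps. The terms involving $n$ are bounded by a geometric series, dominated by the last step. The total loss of depth is therefore
\[
O\big(\log^2(2k)\big)+O\big(C^{-1/(p-3)}\varepsilon k\big).
\]
This is at most $\varepsilon k$ when $C$ is large enough.
\medskip

(b) Put $m=\lfloor1/(4\varepsilon)\rfloor\ge1/(8\varepsilon)$. We may assume $\varepsilon k\ge1$, so that $m\le k$ and $r=\lfloor k/m\rfloor\ge2\varepsilon k$. Take the vectors of Proposition 3(b) with $d=p-1$, $q=1$ and $m$ in place of $k$. Repeat each vector $r$ times, and add $k-mr$ observations at $z=0$. The integer depth is then exactly $k$.
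\medskip

The $r$ copies of a special vector lie in a closed halfspace that contains exactly $k$ observations. A subsample of integer depth at least $(1-\varepsilon)k$ omits at most $\varepsilon k$ of these observations. So it keeps at least $r-\varepsilon k\ge\varepsilon k$ copies of each special vector. There are $\binom{m+p-3}{p-2}\ge m^{p-2}/(p-2)!$ special vectors, and (b) follows. \hfill$\Box$

\section{Consequences}\label{sec:cons}

\subsection{Eckhoff's problem in the plane}

Eckhoff proposed the following extension of Helly's theorem for a finite family of convex sets in the plane. Suppose that in every subfamily of at most $\binom{k+2}2$ members, all but at most $k-1$ have a common point. Then all but at most $k-1$ members of the whole family have a common point. In our notation this says that $h(2,k)\le\binom{k+2}2$. The case $k=2$ is due to Nadler and to Perles, and \cite{JKL2021} settled $k=3$ and $k=4$.
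\medskip

\textbf{Corollary 1}. \textit{Eckhoff's statement holds for every $k\ge14$. For every $k$, it holds with $\binom{k+2}2$ replaced by $2k(1+H_k)$.}
\medskip

\textbf{Proof}. The second assertion is part of Theorem 2. The inequality $2k(1+H_k)\le\binom{k+2}2$ is equivalent to $4(1+H_k)\le k+3+2/k$. It holds at $k=14$, because $H_{14}<3.26$. From there on, the right side grows faster than the left. \hfill$\Box$

\subsection{Memory of exact algorithms}

The construction also limits algorithms that keep an arbitrary summary of the data instead of a subsample.
\medskip

\textbf{Corollary 2}. \textit{Let $p\ge3$. Suppose that an algorithm reads the observations sequentially in $r$ passes, and decides with error probability at most $1/3$ whether the integer depth is at least $k$. Then in the worst case it uses at least $\frac cr\binom{k+p-3}{p-2}$ bits of memory, where $c>0$ is an absolute constant.}
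\medskip

\textbf{Proof}. Use Proposition 3(b) with $d=p-1$ and $q=1$. It has $T=\binom{k+p-3}{p-2}$ special vectors. Let two players hold subsets $S_1$ and $S_2$ of these vectors. List first the non-special vectors, then the special vectors outside $S_1$, and then those outside $S_2$. The integer depth of $0$ is at least $k$ exactly when every special vector appears, that is, when $S_1\cap S_2=\emptyset$.
\medskip

An algorithm with $b$ bits of memory thus lets the players decide disjointness by exchanging at most $2rb$ bits. By the theorem of \cite{KS1992}, deciding with bounded error whether two subsets of a $T$-element set are disjoint requires $\Omega(T)$ bits. \hfill$\Box$

\section{Concluding discussions}\label{sec:end}

We have determined, up to an absolute constant and for all $p\ge4$, how many observations can be needed to certify an integer depth $k$. The answer $\binom{k+p-2}k$ also describes how many observations the minimizing halfspaces can contain together. Proposition 2 explains the exponent. A minimizing direction with a private observation lies outside the convex hull of the other directions in its chart, and this permits the slicing and projecting argument.
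\medskip

The results carry over to linear classification. Represent a point $x\in\R^d$ with label $\pm1$ by the vector $\pm(x,1)$, and count a point on the separating hyperplane as an error. Suppose that $d\ge3$ and that the best classifier makes $k\ge1$ errors. By Theorem 1(b), at most $12\binom{k+d-1}k$ points are misclassified by at least one optimal classifier, whatever the sample size.
\medskip

Two questions remain open. The first concerns $p=3$. Taking $k$ copies of each vertex of a simplex around $z$ gives $N(3,k)\ge4k$, and we do not know whether the logarithm in our upper bound is necessary. The second concerns running time. Our theorems bound the size of a certificate, but they give no new time bound for finding one. It would be useful to know whether this can be done, for each fixed $p$, in time close to $n+k^{p-1}$.

\end{document}
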